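\documentclass[onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{Rigid Representations and Persistent Barriers in Latent-Space Sampling of\\ Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Restricted Boltzmann Machine (RBM) often encodes the state of its $N$ visible spins in a few hidden units. Updating these units directly resembles a cluster algorithm, and removes free energy barriers in some mean-field models. We prove that this mechanism fails for a large class of machines, with no randomness assumption on the weights. We allow $O(N)$ hidden units with standard potentials and weights of bounded operator norm, plus $o(N)$ arbitrary units, provided the local fields have bounded mean square. A visible spin is \emph{anchored} if its vector of weights to the continuous or weakly coupled binary units stays away from zero and, up to sign, from the vector of every other spin. If almost all spins are anchored, the hidden layer is an error-correcting code: the visible fields can be recovered approximately after a small positive fraction of the hidden units has been corrupted. Any extensive barrier between states of non-negligible weight then survives all equilibrium-preserving moves on that many hidden units. This applies to the Hopfield model at any positive load, in any basis of the hidden space, and to the random machines that exhibit the compositional phase. Finally, when all but the $o(N)$ arbitrary units are continuous, fitting a lattice Ising model to within $o(N)$ in relative entropy forces anchoring. Such a machine can neither reverse the magnetization by moving a few hidden units, nor confine the phase label to a few hidden units.
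\end{abstract}

\maketitle

\section{Introduction}

Local Monte Carlo algorithms mix slowly when the target distribution has several states separated by large free energy barriers. Cluster algorithms avoid such barriers by reversing many spins in one step \cite{SW}, and provably sample the ferromagnetic Ising model in polynomial time \cite{GJ}. Their moves, however, have to be designed by hand. A long-standing hope is that unsupervised learning could find such moves automatically. If a few latent variables encode the state of the system, then changing these variables should change the state \cite{Bengio}.

Roussel, Cocco and Monasson \cite{RCM} examined this idea for Restricted Boltzmann Machines (RBM). They showed on mean-field models that Alternating Gibbs Sampling (AGS) between the two layers meets the same barriers as the local Metropolis-Hastings (MH) algorithm. They then added updates of one or two hidden units, performed with the visible layer summed out. These latent moves restore mixing for the Curie-Weiss model, and for the Hopfield model with a few patterns and suitably aligned weights. The authors expected them to be effective also in the compositional phase \cite{TM}, where a few units of an extensive hidden layer are strongly activated. They attributed the observed failures to entangled representations. Fernandez-de-Cossio-Diaz, Cocco and Monasson \cite{FCM} later trained RBM so as to concentrate a label on a few hidden units, by cancelling its first- or second-order correlations with the other inputs, and studied the resulting loss of likelihood.

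Rigorous work on RBM sampling has mostly concerned the alternating chain itself. It has been compared with random-scan updates \cite{GKZ}, and analyzed for a one-parameter machine \cite{KQWW} and for machines with positive weights \cite{FGY}. Models with a few large eigenvalues can be sampled through a low-dimensional latent space \cite{KLR}. These results do not say whether a good representation lets latent moves cross barriers outside the low-rank setting.

We show that there is a general obstruction, which does not depend on how well the strongly activated units are disentangled. Each weakly activated unit carries a little information about the state, and together these units determine it. Cancelling low-order correlations does not help, because the information reappears at some higher but bounded order. Our setting is that of machines with $O(N)$ hidden units and local fields of bounded mean square, in which all but a small fraction of the hidden units have standard potentials and weights of bounded operator norm. We call \emph{witnesses} those among the latter that are continuous, or binary with small weights. We prove three results.
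\begin{itemize}
\item Outside an event of exponentially small probability, a move on a small fraction of the hidden units can appreciably change the fields on only two kinds of spins, up to a small fraction of exceptions. These are spins that are almost disconnected from the witnesses, and spins whose weights to the witnesses are almost equal or opposite to those of another spin (Theorem~\ref{thm:rigid}). Both cases occur.
\item If these two kinds of spins are rare, every exponentially narrow bottleneck of the local MH algorithm remains exponentially narrow when AGS is combined with such moves (Theorem~\ref{thm:barrier}). In particular, at fixed positive load and large $N$, the expectation of Ref.~\cite{RCM} about the compositional phase does not hold.
\item If the machine fits a lattice Ising model to within $o(N)$ in relative entropy, and all but $o(N)$ of its hidden units are witnesses, then these two kinds of spins are necessarily rare (Theorem~\ref{thm:ising}). Within this class the obstruction comes from the data, and no training procedure can remove it.
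\end{itemize}

The plan is the following. Section~\ref{sec:model} defines the machines and the samplers. Section~\ref{sec:rigid} describes three machines where latent moves succeed, and then establishes the rigidity theorem. Section~\ref{sec:dyn} derives its consequences for sampling and for disentanglement, and Section~\ref{sec:conclusion} discusses their limits. The longer proofs are given in the Appendices.

\section{Model and sampling procedures}
\label{sec:model}

\subsection{Restricted Boltzmann Machines}

The machine has visible spins $v\in\{-1,1\}^N$ and real hidden units $h=(h_1,\dots,h_M)$, with joint distribution
\begin{equation}
P(v,h)=\frac1Z\exp\Big(\sum_{i,\mu}W_{i\mu}v_ih_\mu+b\cdot v+\theta\cdot h-\sum_\mu\mathcal U_\mu(h_\mu)\Big).
\end{equation}
The fields on the visible layer and the inputs to the hidden layer are
\begin{equation}
y(h)=b+Wh,\qquad I(v)=\theta+W^{T}v .
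\end{equation}
Given $h$, the spins are independent with means $\tanh y_i(h)$. Given $v$, the hidden units are independent with laws proportional to $e^{I_\mu h-\mathcal U_\mu(h)}$. We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Euclidean norm of a tensor, and $g=\log\cosh$.

Let $B\ge1$, and let $F$ be a set of \emph{exceptional} hidden units, whose ranges, potentials and weights are arbitrary as long as $Z<\infty$. We call the machine \emph{$B$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $M\le BN$, $|\theta_{F^c}|^2\le BN$, and the columns of $W$ outside $F$ form a matrix with $\|W_{F^c}\|_{\op}\le B$.
\item[(R2)] Each unit $\mu\notin F$ is either \emph{binary} or \emph{continuous}. A binary unit takes values $\pm1$ and has $\mathcal U_\mu=0$. A continuous unit has range $\R$ or $[0,\infty)$, on which $|\mathcal U_\mu(h)|\le B(1+h^2)$ and $\mathcal U_\mu(h)-h^2/(2B)$ differs by at most $B$ from a convex function.
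\item[(R3)] $P(|y(h)|^2>BN)\le e^{-N/B}$.
\end{itemize}
Condition (R2) covers the quadratic, ReLU and double-ReLU potentials. Layers with values $0,1$ are included through an affine change of variables. Since $B$ is arbitrary, no high-temperature assumption is made. A continuous unit outside $F$ may be strongly activated, that is, of order $\sqrt N$. The set $F$ accommodates, for instance, binary units with weights of order one to all spins.

We will use one consequence of (R1) and (R2). Let $x$ be any subvector of $h_{F^c}$, and let $\E_v$ denote expectation given $v$. There is $C=C(B)$ such that, for every $v$ and every convex 1-Lipschitz function $\varphi$,
\begin{equation}\label{eq:conc}
\E_v|x|^2\le CN,\qquad P\big(|\varphi(x)-\E_v\varphi|\ge t\,\big|\,v\big)\le Ce^{-t^2/C}.
\end{equation}
Indeed, whatever its input, a continuous unit has a law that is a bounded perturbation of a strongly log-concave law. It therefore satisfies a logarithmic Sobolev inequality with a constant depending only on $B$. Lipschitz functions of independent variables of this kind have Gaussian tails, and so do convex Lipschitz functions of independent $\pm1$ variables \cite{Ledoux}. Conditioning first on the binary units combines these two facts and gives the second bound. Moreover, each unit has variance at most $C$ for every input, and bounded mean at zero input. Its mean is thus at most $C(1+|I_\mu|)$ in absolute value, and the first bound follows from $|I_{F^c}|^2\le CN$.

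By Eq.~(\ref{eq:conc}) and (R3), for a suitable $C$ the event
\begin{equation}\label{eq:E0}
\mathcal E=\big\{h:\ |y(h)|^2\le BN,\ |h_{F^c}|^2\le CN\big\}
\end{equation}
has probability at least $1-Ce^{-N/B}$. Equation~(\ref{eq:conc}) also shows that (R3) is automatic for large $N$, after increasing $B$, when $F=\emptyset$ and $|b|^2=O(N)$.

\subsection{Sampling procedures}

The local MH algorithm flips a uniformly chosen visible spin, with the Metropolis rule for $P(v)$. Its equilibrium flux out of a set $A$ of visible configurations is
\begin{equation}
\Phi(A)=\frac1N\sum_{v\in A,\ v'\notin A,\ v\sim v'}\min\big(P(v),P(v')\big),
\end{equation}
where $v\sim v'$ means that the two configurations differ by one spin. A bound $\Phi(A)\le e^{-N\Delta f}$, for a set with $e^{-o(N)}\le P(A)\le\frac12$, expresses that $A$ is surrounded by an extensive barrier.

A \emph{latent move of size $D$} is any Markov kernel on hidden configurations that preserves $P(h)$ and changes at most $D$ coordinates. It need not be reversible or efficiently computable, and it may choose the coordinates according to $h$. An \emph{AGS pass} draws $v$ from $P(v|h)$ and then a new $h$ from $P(h|v)$.

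A \emph{run of length $T$ and size $D$} starts from $v\sim P$ and draws $h^0$ from $P(h|v)$. It then applies a prescribed sequence of $T$ operations $h^t\to h^{t+1}$, each an AGS pass or a latent move of size $D$, and outputs $v'\sim P(\cdot\,|h^T)$. Every $h^t$ has law $P(h)$. The algorithms of Ref.~\cite{RCM} are averages of such runs, with $D=1$ or $D=2$.

\section{Rigidity of hidden representations}
\label{sec:rigid}

\subsection{Cases where latent moves succeed}
\label{sec:examples}

In each of the following machines $b=0$, and a hidden unit $h_0$ with zero bias can be reversed with no rejection. The reversal changes all the fields by an amount of order one.

\paragraph{Free spins.} The Curie-Weiss machine has a single quadratic unit $h_0$ with weights $w/\sqrt N$, where $w>1$ \cite{RCM}. Given $h_0$ the spins are independent, and there is no other unit to record the state.

\paragraph{Clones.} Group the spins in pairs, and give the two spins of a pair opposite weights to all units outside $F$. Let $F$ consist of a unit $h_0=\pm1$ with weight 1 to every spin. A pair contributes to $P(h)$ a factor $\cosh(t+h_0)\cosh(-t+h_0)$, where $t$ depends on the other units. This factor is even in $h_0$.

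\paragraph{Strongly coupled binary units.} Give each pair of spins a private binary unit $x$ with weights $(1,-2)$, and couple the pair to the exceptional unit $h_0=\pm1$ with weights $(1,a)$. By the intermediate value theorem there is $a>0$ with $\cosh2\,\cosh(a-2)=\cosh(a+2)$. The factor $\cosh(h_0+x)\cosh(ah_0-2x)$ is then constant.

\subsection{General case}

A set $H\subset F^c$ is a set of \emph{$\eta$-witnesses} if each of its units is either continuous or satisfies $\max_i|W_{i\mu}|\le\eta$. Let $w_i=(W_{i\mu})_{\mu\in H}$. We say that site $i$ is \emph{$\delta$-anchored} if
\begin{equation}\label{eq:anchor}
|w_i|\ge\delta,\qquad |w_i-w_j|\ge\delta\ \text{ and }\ |w_i+w_j|\ge\delta\quad\text{for all }j\ne i .
\end{equation}

\begin{theorem}\label{thm:rigid}
For all $B\ge1$ and $\delta\in(0,1)$ there are $\eta,c>0$ and $N_0$ with the following property. Consider a $B$-regular machine with $N\ge N_0$ and $|F|\le cN$, and any set of $\eta$-witnesses. There is a set $G\subset\mathcal E$ with $P(G)\ge1-e^{-cN}$ such that, whenever $h,h'\in G$ differ in at most $cN$ coordinates,
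\begin{equation}
\#\big\{i\ \delta\text{-anchored}:\ |y_i(h)-y_i(h')|\ge\delta\big\}\le\delta N .
\end{equation}
\end{theorem}

The first two examples of Section~\ref{sec:examples} show that free spins and clones have to be excluded. The third shows that binary witnesses must have small weights. The number $cN$ is also of the right order, since in a machine with even potentials and no biases one can reverse all $M$ hidden units.

\subsection{Reading the state from the remaining units}

Fix a set $S\supset F$ of hidden units. Write $x=h_{S^c}$, and abbreviate $W_{S^c}x$ as $Wx$. Given $h_S$, the law of $x$ depends only on the vector $u=b+W_Sh_S$:
\begin{equation}
p_u(x)\propto\exp\Big(\sum_i g\big(u_i+(Wx)_i\big)+\sum_{\mu\notin S}\big[\theta_\mu x_\mu-\mathcal U_\mu(x_\mu)\big]\Big).
\end{equation}
A move on $S$ replaces $u$ by some $u'$ and keeps $x$. It can only succeed if the same $x$ is plausible under both $p_u$ and $p_{u'}$. The log-likelihood ratio of these two laws is
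\begin{equation}\label{eq:ell}
\ell(x)=\log\frac{p_u(x)}{p_{u'}(x)}=\text{const}+\sum_i\ell_i\big((Wx)_i\big),\qquad \ell_i(t)=g(u_i+t)-g(u_i'+t).
\end{equation}
Call $u$ and $u'$ \emph{separated} if $|u_i-u'_i|\ge\delta/2$ on at least $\delta N/2$ sites that are $\delta$-anchored. The main estimate is that Jensen's inequality for $\ell$ then has an extensive gap.

\begin{lemma}\label{lem:gap}
For all $B,R\ge1$ and $\delta\in(0,1)$ there are $\eta,\gamma_0>0$ with the following property. Consider a $B$-regular machine with a set of $\eta$-witnesses, and $S\supset F$ with $|S|\le\gamma_0N$. If $u,u'$ are separated and $|u|,|u'|\le R\sqrt N$, then for every $v$
\begin{equation}
\log\E_v\,e^{-\ell}\ \ge\ -\E_v\,\ell+2\gamma_0N .
\end{equation}
\end{lemma}

The function $\ell$ is a difference of two neural networks with one layer of $\log\cosh$ neurons. Appendix~\ref{app:poles} uses the complex poles of $\tanh$ to show that one of its derivatives of bounded order is large. Appendix~\ref{app:gap} converts this derivative into the gap of Lemma~\ref{lem:gap}.

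\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
On $\mathcal E$ we have $|u|=|y(h)-Wx|\le R\sqrt N$ for every $S\supset F$, with $R=R(B)$. Take $\eta,\gamma_0$ from Lemma~\ref{lem:gap}.

\emph{Two separated fields.} Let $S,u,u'$ be as in the lemma. The law $p_u$ is the hidden marginal of the machine obtained by deleting $S$ and replacing $b$ by $u$. This operation does not change the law of $x$ given $v$. In the new machine $\E e^{-\ell}=1$. By Markov's inequality, $\E_ve^{-\ell}\le e^{\gamma_0N}$ except for a set of $v$ of probability at most $e^{-\gamma_0N}$. For all the other $v$, the lemma gives $\E_v\ell\ge\gamma_0N$. Since $\ell$ is a difference of two convex $B\sqrt N$-Lipschitz functions, Eq.~(\ref{eq:conc}) yields
\begin{equation}\label{eq:singular}
p_u\big(\{x:\ p_u(x)\le p_{u'}(x)\}\big)\le e^{-\gamma N}
\end{equation}
for large $N$, where $\gamma>0$ depends only on $B$ and $\delta$.

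\emph{All fields at once.} Let $\rho=\min(\gamma/8,\delta^{3/2}/8)$ and $c\le\gamma_0/2$. For each $S\supset F$ with $|S|\le2cN$, consider the vectors $b+W_Sz$, $z\in\R^S$, of norm at most $R\sqrt N$. Choose a $\rho\sqrt N$-net $\mathcal N_S$ among them, with at most $(3R/\rho)^{2cN}$ points. Let $\hat u$ be the point of $\mathcal N_S$ closest to $u=b+W_Sh_S$, with ties broken by a fixed rule.

Define $G$ as the set of $h\in\mathcal E$ such that
\begin{equation}\label{eq:G}
p_{\hat u}(x)>p_{u'}(x)\qquad\text{for every such $S$ and every $u'\in\mathcal N_S$ separated from $\hat u$.}
\end{equation}
Since $\|u-\hat u\|_1\le\rho N$ and $|g'|\le1$, we have $p_u\le e^{2\rho N}p_{\hat u}$. Conditioning on $h_S$, using Eq.~(\ref{eq:singular}), and summing over $S$ and $u'$, we obtain
\begin{equation}
P(G^c)\le Ce^{-N/B}+\Big(\frac{eB}{2c}\Big)^{2cN}\Big(\frac{3R}{\rho}\Big)^{2cN}e^{(2\rho-\gamma)N}\le e^{-cN}
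\end{equation}
for small $c$ and large $N$.

\emph{Conclusion.} Let $h,h'\in G$ differ in at most $cN$ coordinates, and let $S$ consist of these coordinates and of $F$. The two configurations share the same $x$, and their vectors $u,u'$ satisfy $u-u'=y(h)-y(h')$. Rounding $u$ and $u'$ to the net moves a total of at most $32\rho^2N/\delta^2\le\delta N/2$ coordinates by more than $\delta/4$. If the conclusion of the theorem failed, $\hat u$ and $\hat u'$ would therefore be separated. Equation~(\ref{eq:G}), applied to $h$ and to $h'$, would give $p_{\hat u}(x)>p_{\hat u'}(x)>p_{\hat u}(x)$, which is impossible.
\end{proof}

\section{Consequences for dynamics in the latent space}
\label{sec:dyn}

\subsection{Persistence of barriers}

We call a sequence of machines with $N\to\infty$ \emph{anchored} if it meets three requirements. The machines are $B$-regular for a fixed $B$, with $|F|=o(N)$. They have sets of $\eta_N$-witnesses with $\eta_N\to0$. Last, for every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, all but $\varepsilon N$ sites are $\delta$-anchored.

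\begin{corollary}\label{cor:code}
For an anchored sequence and $\varepsilon>0$ there is $c>0$ such that, for large $N$, a set $G$ of probability at least $1-e^{-cN}$ has the following properties.
\begin{itemize}
\item[(i)] If $h,h'\in G$ differ in at most $cN$ coordinates, then $\|y(h)-y(h')\|_1\le\varepsilon N$.
\item[(ii)] If up to $cN/2$ coordinates of $h\in G$ are erased or altered arbitrarily, then $y(h)$ can still be recovered with $\ell^1$ error at most $\varepsilon N$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $\delta\le\varepsilon'$ such that all but $\varepsilon'N$ sites are $\delta$-anchored, and apply Theorem~\ref{thm:rigid}. At most $2\varepsilon'N$ fields change by $\delta$ or more. Since $G\subset\mathcal E$, the Cauchy-Schwarz inequality bounds the $\ell^1$ distance by $(\varepsilon'+2\sqrt{2B\varepsilon'})N$. This proves (i) for small $\varepsilon'$. For (ii), output $y(h')$ for any $h'\in G$ that differs from the corrupted vector in at most $cN/2$ coordinates.
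\end{proof}

\begin{theorem}\label{thm:barrier}
For an anchored sequence and $\Delta f>0$ there is $c>0$ such that the following holds for large $N$. If $\Phi(A)\le e^{-N\Delta f}$, then every run of length $T$ and size at most $cN$ satisfies
\begin{equation}
\Pr(v\in A,\ v'\notin A)\le(T+1)\,e^{-cN}.
\end{equation}
If moreover $e^{-o(N)}\le P(A)\le\frac12$, the sampler started from $P(\cdot\,|A)$ is at total variation distance at least $\frac12-o(1)$ from equilibrium for all $T\le e^{cN/2}$.
\end{theorem}

\begin{proof}
Let $\hat A=\{h:P(A|h)\ge\frac12\}$ and $\psi(h)=\min(P(A|h),P(A^c|h))$. For $(v,h)\sim P$, the indicators $1_A(v)$ and $1_{\hat A}(h)$ disagree with probability $\E\psi$. The Efron-Stein inequality for the product law $P(v|h)$ gives
\begin{equation}
\E\psi\le2\,\E\Var(1_A|h)\le2\sum_i\E\Var(1_A|h,v_{\neg i})\le2\sum_i\E\Var(1_A|v_{\neg i})\le2N\Phi(A),
\end{equation}
where $v_{\neg i}$ denotes all spins but $v_i$. The initial and final draws therefore each produce a disagreement with probability at most $2N\Phi(A)$. An AGS pass changes $1_{\hat A}$ with probability at most $4N\Phi(A)$.

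Now consider a latent move $h\to h'$, and apply Corollary~\ref{cor:code} with $\varepsilon=\Delta f/4$. If $h,h'\in G$, then $P(v|h')\ge e^{-2\varepsilon N}P(v|h)$ for all $v$. If the move also changes $1_{\hat A}$, it follows that $\psi(h')\ge\frac12e^{-2\varepsilon N}$. Both $h$ and $h'$ have law $P$. By Markov's inequality, the move changes $1_{\hat A}$ with probability at most $2P(G^c)+4Ne^{-N\Delta f/2}$.

Summing over the operations and decreasing $c$ proves the first claim. The second follows by dividing by $P(A)$.
\end{proof}

A similar statement covers barriers that are not extensive. Let $m(v)=\frac1N\sum_iv_i$. For an anchored sequence and $\varepsilon>0$ there is $c>0$ such that, for large $N$, every run of size at most $cN$ satisfies
\begin{equation}\label{eq:reverse}
\Pr\big(m(v)\,m(v')<0\big)\le(T+1)\Big[P\big(|m|\le2\varepsilon\big)+e^{-cN}\Big].
\end{equation}
To see this, let $\bar m(h)=\frac1N\sum_i\tanh y_i(h)$. By Hoeffding's inequality, $|m(v)-\bar m(h)|\le\varepsilon/2$ for $(v,h)\sim P$, except with exponentially small probability. With Corollary~\ref{cor:code}, this shows that each operation changes $\bar m$ by at most $\varepsilon$, again up to an exponentially small probability. A reversal then requires $|\bar m(h^t)|\le\varepsilon$ for some $t$, and Eq.~(\ref{eq:reverse}) follows from a union bound.

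\subsection{Application to the Hopfield model and to the compositional phase}

Consider the Hopfield machine with quadratic potentials and $M$ independent uniform patterns $\xi^\mu\in\{-1,1\}^N$, where $M/N\to\alpha>0$. At inverse temperature $w^2$, its weights are any $N\times M$ solution of
\begin{equation}
\sum_\mu W_{i\mu}W_{j\mu}=\frac{w^2}N\sum_\mu\xi_i^\mu\xi_j^\mu .
\end{equation}
Take $F=\emptyset$ and let all hidden units be witnesses. Then $|w_i|^2\to\alpha w^2$. Almost surely, $\max_{i\neq j}|w_i\cdot w_j|\to0$ by Hoeffding's inequality, and $\|W\|_{\op}$ stays bounded \cite{Vershynin}. The sequence is therefore anchored, at every fixed load and temperature. Only $WW^T$ entered this argument, so the conclusion holds for every rotation of the weights, including rotations chosen with knowledge of the patterns. Aligning the weights with the patterns is decisive when $M$ is fixed \cite{RCM}. At positive load, it cannot remove an extensive barrier between states of non-negligible weight.

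The random machines of Tubiana and Monasson \cite{TM} have $\alpha N$ ReLU units and independent symmetric weights in $\{0,\pm1/\sqrt N\}$, nonzero with probability $p$. Fix $\alpha>0$, $p>0$, the thresholds, the visible fields and a positive temperature. The same estimates show that these machines are almost surely anchored. Switching a strongly activated feature on or off changes one hidden unit by an amount of order $\sqrt N$, and hence changes $y$ by an amount of order $N$ in $\ell^1$ norm. By Corollary~\ref{cor:code}, such a move has exponentially small probability at equilibrium. Thus the sparsity of compositional representations does not provide cluster moves when $N\to\infty$ at fixed parameters.

\subsection{Application to Ising data}

So far anchoring has been an assumption on the weights, and one could hope to avoid it by training. The next result shows that the data can force it. Let
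\begin{equation}
\pi(v)\propto\exp\Big(\sum_{\langle ij\rangle}J_{ij}v_iv_j+\sum_i b^0_iv_i\Big)
\end{equation}
be a nearest-neighbor Ising model on the periodic lattice with $N=L^d$ sites, $d$ fixed. We assume that the $|J_{ij}|$ lie between two positive constants and that the $b^0_i$ are bounded. This includes the ferromagnet and the $\pm J$ spin glass at any positive temperature.

\begin{theorem}\label{thm:ising}
Consider $B$-regular machines, with $B$ fixed and $|F|=o(N)$, in which $F^c$ is a set of $\eta_N$-witnesses with $\eta_N\to0$. (This holds if all units outside $F$ are continuous.) If their visible marginals satisfy $\KL(\pi\|P)=o(N)$, then the sequence is anchored.
\end{theorem}

The proof is in Appendix~\ref{app:ising}. The class is not empty. Quadratic units with $WW^T=J+\lambda\,\mathrm{Id}$, for a large constant $\lambda$, represent $\pi$ exactly. We draw two consequences for the ferromagnet in zero field.

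\paragraph{Latent moves are not cluster moves.} For $d=2$ and low enough temperature, the probability of a magnetization well inside the coexistence interval is exponentially small in $L$ \cite{Shlosman}. By Eq.~(\ref{eq:reverse}), any machine of this class that represents $\pi$ exactly needs $e^{\Omega(L)}$ operations to reverse the magnetization, even with moves on $cN$ hidden units. The Swendsen-Wang algorithm needs only polynomial time \cite{GJ}.

\paragraph{Disentanglement has an extensive cost.} Draw a data point $v\sim\pi$ and its representation $h\sim P(h|v)$. This pair has relative entropy $\KL(\pi\|P)$ with respect to $P(v,h)$. For any two laws and any event $\Omega$,
\begin{equation}\label{eq:KL}
\KL(Q\|P)\ge Q(\Omega)\log\frac1{P(\Omega)}-\log2 .
\end{equation}
If $\KL(\pi\|P)=o(N)$, events that are exponentially rare under $P$ are thus of vanishing probability for the data. By Theorem~\ref{thm:ising} and Corollary~\ref{cor:code}(ii), $m(v)$ can then be estimated to any fixed accuracy, with probability tending to one, after any $o(N)$ hidden units have been erased.

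Now take $\pi$ in its ordered phase, and suppose that a machine of this class conceals the phase from all but $o(N)$ hidden units. By this we mean that every guess of $\sign m(v)$ from the other units fails with probability bounded away from zero. Applying the preceding argument to subsequences gives $\liminf\KL(\pi\|P)/N>0$. The machine must lose a positive amount of log-likelihood per spin.

\section{Conclusion}
\label{sec:conclusion}

For regular machines, a latent move on a small fraction of the hidden layer leaves almost all anchored spins in nearly the same fields. In the Curie-Weiss machine, and in the Hopfield machine with a fixed number of patterns, no spin is anchored, since all the vectors $w_i$ tend to zero. This is what leaves room for the speed-up found in Ref.~\cite{RCM}. When almost all spins are anchored, the state is stored redundantly in the whole hidden layer, even if a few units appear to encode it. Latent moves on a few units then cannot remove an extensive barrier.

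Our results have several limits. First, the constants come from a compactness argument and may be very small, so latent moves can still be useful at moderate sizes. For the same reason, we show that barriers remain extensive, not that their heights are unchanged. Second, the statements concern equilibrium, and do not exclude a fast escape from metastable states of exponentially small weight. Third, binary units with weights of order one are allowed in Theorems~\ref{thm:rigid} and~\ref{thm:barrier} but do not count as witnesses. Theorem~\ref{thm:ising} therefore does not cover machines that fit the Ising model with extensively many such units, and we leave this case open. We have not treated Potts visible units either.

Finally, the theorems do not restrict moves that replace the whole hidden configuration. Samplers built on stacks of RBM are of this kind \cite{DT,Stack,SY}. For anchored machines, Theorem~\ref{thm:barrier} shows that moves on a positive fraction of the hidden layer are necessary to remove extensive barriers. It remains to be understood when they can be learned efficiently.

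\appendix

\section{A derivative of bounded order is large}
\label{app:poles}

A $\tanh$ network without clones is determined by the function it computes \cite{Sussmann}. The use of complex poles to prove such statements is classical \cite{Fefferman,VB}, and gives stability for networks of fixed size \cite{Bioli}. We need a version that is uniform in the width and in the dimension.

We will repeatedly use the following fact. If the vectors $a_i$ are the rows of a matrix $A$ and the $X_i$ are tensors, then
\begin{equation}\label{eq:tensor}
\Big\|\sum_ia_i\otimes X_i\Big\|^2\le\|A\|_{\op}^2\sum_i\|X_i\|^2 .
\end{equation}

\begin{lemma}\label{lem:poles}
For all $B,R'\ge1$ and $\delta\in(0,1)$ there are $K\ge3$ and $\kappa>0$ with the following property. Let $w_1,\dots,w_N$ be the rows of a matrix of operator norm at most $B$. Let $y,y'$ be separated, with $|y|\le R'\sqrt N$. Then the tensors
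\begin{equation}
T_k=\sum_j\big[g^{(k)}(y_j)-g^{(k)}(y'_j)\big]\,w_j^{\otimes k}
\end{equation}
satisfy $\sum_{k=3}^K\|T_k\|^2\ge\kappa N$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of $\delta$-anchored sites with $|y_i-y'_i|\ge\delta/2$ and $|y_i|\le2R'/\sqrt\delta$. It has at least $\delta N/4$ elements.

\emph{A probe for each site.} Let $\mathcal V(i)=\{j:|w_i\cdot w_j|\ge\delta^2/2\}$. Since $\sum_j(w_i\cdot w_j)^2\le B^4$, this set has at most $n=4B^4/\delta^4$ elements. For $i\in\mathcal A$ it contains $i$, and we define
\begin{equation}
e_i=w_i+\tau\sum_{j\in\mathcal V(i)}z_{ij}w_j,\qquad \tau=\frac{\delta^2}{8nB^2},\qquad r_{ij}=e_i\cdot w_j ,
\end{equation}
with $z_{ij}\in[-1,1]$. For any such choice, $r_{ii}\ge7\delta^2/8$, and $|r_{ij}|\le5\delta^2/8$ for $j\notin\mathcal V(i)$.

Take the $z_{ij}$ independent and uniform. Let $j\in\mathcal V(i)\setminus\{i\}$ and $\Delta=w_i\pm w_j$. Because $|\Delta|^2\ge\delta^2$, one of $z_{ii},z_{ij}$ has a coefficient of modulus at least $\tau\delta^2/2$ in $e_i\cdot\Delta$. Hence $|e_i\cdot\Delta|<a_0:=\tau\delta^2/(8n)$ has probability at most $1/(4n)$. There are at most $2n$ such events, so we can fix the $z_{ij}$ in such a way that
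\begin{equation}\label{eq:rgap}
\big|\,|r_{ij}|-r_{ii}\big|\ge a_0\qquad\text{for all }j\neq i .
\end{equation}
The matrix $(z_{ij})$ has at most $n$ nonzero entries in each row and each column. The matrix with rows $e_i$ therefore has operator norm at most $2B$, and $\sum_jr_{ij}^2\le4B^4$. By Eq.~(\ref{eq:tensor}) and duality,
\begin{equation}
(2B)^{2k}\|T_k\|^2\ge\sum_{i\in\mathcal A}\langle T_k,e_i^{\otimes k}\rangle^2,\qquad
\langle T_k,e_i^{\otimes k}\rangle=\sum_jr_{ij}^k\big[g^{(k)}(y_j)-g^{(k)}(y'_j)\big].
\end{equation}
It suffices to find $K$ and $\kappa_1>0$, depending only on $B,R',\delta$, such that for each $i\in\mathcal A$ the last sum has modulus at least $\kappa_1$ for some $k\in[3,K]$.

\emph{Compactness.} Suppose there are no such constants. We then have a sequence of families $(r_j,y_j,y'_j)_{j\ge0}$, with the distinguished site labeled $0$, along which the sum tends to zero for every $k\ge3$. Order the other sites by decreasing $|r_j|$ and pad with zeros, so that $|r_j|\le2B^2/\sqrt j$. Along a subsequence, every $r_j$ converges, and every $y_j$ and $y'_j$ converges in $[-\infty,\infty]$. In the limit $r_0>0$, $y_0$ is finite, $y_0'\neq y_0$, and $|r_j|\ne r_0$ for $j\ne0$ by Eq.~(\ref{eq:rgap}).

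For $k\ge3$ the function $g^{(k)}$ is bounded on $\R$ and vanishes at infinity. By dominated convergence, all derivatives at $z=0$ of
\begin{equation}
\Theta(z)=\sum_jr_j^3\big[g'''(y_j+r_jz)-g'''(y'_j+r_jz)\big]
\end{equation}
vanish, where terms with an infinite argument or with $r_j=0$ are omitted. On a compact subset of $\mathbb C$, all but finitely many terms are holomorphic and bounded by $C|r_j|^3$. Thus $\Theta$ is meromorphic on $\mathbb C$, and so $\Theta\equiv0$.

\emph{Poles.} Since $g'''$ is odd, each term has the form $\pm\varrho^3g'''(\varrho(z-\zeta))$ with $\varrho>0$ and $\zeta$ real. Its poles are the points $\zeta+\mathrm i\pi(l+\frac12)/\varrho$, $l\in\mathbb Z$. Collect the terms with the same pair $(\varrho,\zeta)$. The pair $(r_0,-y_0/r_0)$ occurs exactly once, so it does not cancel. Only finitely many terms have $\varrho\ge r_0$, so we may choose a pair that does not cancel and has the largest possible $\varrho$. Its pole at $\zeta+\mathrm i\pi/(2\varrho)$ is shared by no other remaining term. This contradicts $\Theta\equiv0$.
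\end{proof}

\section{The gap in Jensen's inequality}
\label{app:gap}

We prove Lemma~\ref{lem:gap}. Fix $v$, so that the $x_\mu$ are independent, and write $\E$ for $\E_v$. Constants are chosen in the order $(K,\kappa)$, $\gamma_1$, $\Lambda$, $p_0$, $\eta$. The letter $C$ denotes constants that depend only on $B,R,\delta$. We assume $|S|\le\gamma_1N$.

\subsection{Usable units}

Call $\mu\in H$ \emph{usable} at $x$ if $\mu\notin S$, $|I_\mu|\le\Lambda$ and $1/\Lambda\le|x_\mu|\le\Lambda$. Given $\gamma_1$, we can choose $\Lambda\ge1$ so that the expected number of unusable units in $H\setminus S$ is at most $\gamma_1N$. For the upper bounds on $|I_\mu|$ and $|x_\mu|$, this follows from $|I_{F^c}|^2+\E|x|^2\le CN$. The lower bound only concerns continuous units. All but $CN/\Lambda_0^2$ of them have $|I_\mu|\le\Lambda_0$, and then have a density near zero bounded in terms of $B$ and $\Lambda_0$. It suffices to take $\Lambda_0$ large, and then $\Lambda$ large.

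With probability at least $\frac12$, at most $8\gamma_1N$ witnesses are unusable and $|x|^2\le CN$. For such $x$, Lemma~\ref{lem:poles} applies to $y=u+Wx$ and $y'=u'+Wx$, with $R'$ depending only on $B$ and $R$. This fixes $K$ and $\kappa$. Note that $T_k=\sum_j\ell_j^{(k)}w_j^{\otimes k}$, where derivatives of $\ell_j$ are evaluated at $(Wx)_j$.

Call a tuple of witnesses \emph{admissible} if all its units are usable and no binary unit is repeated. By Eq.~(\ref{eq:tensor}), the entries of $T_k$ with an unusable index have total square at most $C\sum_j\sum_{\mu\text{ unusable}}W_{j\mu}^2\le C\gamma_1N$. The entries with a repeated binary index have total square at most $C\sum_j\sum_{\mu\in H\text{ binary}}W_{j\mu}^4\le C\eta^2N$. In both cases we applied Eq.~(\ref{eq:tensor}) to one of the other indices, which exists because $k\ge3$. For small $\gamma_1$ and $\eta$ we conclude that
\begin{equation}\label{eq:adm}
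\sum_{k=3}^K\ \sum_{\text{admissible}}(T_k)^2_{\mu_1\dots\mu_k}\ge\frac{\kappa N}2\qquad\text{with probability at least }\tfrac12 .
\end{equation}

\subsection{Reduction to uniform bits}

We use a Bernoulli decomposition of each unit, in the spirit of Ref.~\cite{AGKW}. Put $\epsilon=\eta/B$, and assume $2K\epsilon\le1/\Lambda$. Independently for each $\mu\notin S$, we write
\begin{equation}
x_\mu=\bar x_\mu+d_\mu\,(s_{\mu,1}+\dots+s_{\mu,n_\mu}),
\end{equation}
where the $s_{\mu,l}$ are independent uniform signs, independent of $(\bar x_\mu,d_\mu)$. If $\mu\notin H$ or $|I_\mu|>\Lambda$, we take $d_\mu=0$. Otherwise there are two cases.
\begin{itemize}
\item A binary unit takes each value with probability at least $\frac12e^{-2\Lambda}$. We set $n_\mu=1$, and $(\bar x_\mu,d_\mu)=(0,1)$ with probability $e^{-2\Lambda}$.
\item A continuous unit has a density between two positive constants $q_0,q_1$, depending only on $B$ and $\Lambda$, on the intersection $\mathcal I$ of its range with $[-\Lambda-1,\Lambda+1]$. We set $n_\mu=K$. On the event $d_\mu=\epsilon$, we give $\bar x_\mu$ the density $q_0$ on the set of points whose $K\epsilon$-neighborhood lies in $\mathcal I$. The resulting contribution to the density of $x_\mu$ is at most $q_01_{\mathcal I}$. It equals $q_0$ at the points of the range with $1/\Lambda\le|x_\mu|\le\Lambda$.
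\end{itemize}
In both cases the remaining mass is assigned to $d_\mu=0$. There is thus $p_0>0$, independent of $\eta$, such that $\Pr(d_\mu\ne0\,|\,x)\ge p_0$ for every usable $\mu$. Given $x$, the $d_\mu$ are independent.

Condition on $(\bar x,d)$. Label by $a$ the bits of the units with $d_\mu\neq0$, and let $\mu(a)$ be the unit of bit $a$. Put $d_a=d_{\mu(a)}$ and $V_{ia}=W_{i\mu(a)}$, and let $\omega_a$ be the norm of column $a$ of $V$. Then
\begin{equation}
\|V\|_{\op}\le B\sqrt K,\qquad|d_aV_{ia}|\le\eta,\qquad\epsilon\le d_a\le1,\qquad\omega_a\le B,\qquad\sum_a\omega_a^2\le CN .
\end{equation}
We regard $\ell(x)$ as a function $f(s)$ of these bits.

\subsection{Discrete derivatives}

Let $D_af=\frac12(f|_{s_a=1}-f|_{s_a=-1})$. Let $D^kf$ be the tensor with entries $D_{a_1}\cdots D_{a_k}f$, which vanishes on repeated indices. Since $\tanh$ is bounded on the strip $|\mathrm{Im}\,z|\le1$, we have $|\ell_i^{(n)}|\le C\,n!$ for $n\ge1$. Assume $\eta\le1/(8(K+1)^2)$. For $2\le k\le K+1$ and distinct $a_1,\dots,a_k$, Taylor expansion gives
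\begin{equation}\label{eq:taylor}
\frac{D_{a_1}\cdots D_{a_k}f(s)}{d_{a_1}\cdots d_{a_k}}=\sum_{n_1,\dots,n_k\ge1}\ \sum_i\ell_i^{(n_1+\dots+n_k)}\prod_{r=1}^k\frac{A^{(n_r)}_{ia_r}}{n_r!},\qquad A^{(n)}_{ia}=V_{ia}\,(-2s_ad_aV_{ia})^{n-1}.
\end{equation}
The rows of $A^{(n)}$ have norm at most $C(2\eta)^{n-1}$, and its column $a$ has norm at most $\omega_a(2\eta)^{n-1}$. For $n\ge2$ we have $|A^{(n)}_{ia}|\le2(2\eta)^{n-2}V_{ia}^2$. The matrix $(V_{ia}^2)$ has bounded row and column sums, so $\|A^{(n)}\|_{\op}\le C(2\eta)^{n-2}$.

The term of Eq.~(\ref{eq:taylor}) with all $n_r=1$ is $(T_k)_{\mu(a_1)\dots\mu(a_k)}$. As a tensor it has norm at most $C\sqrt N$. For any other term, let $l=\sum_r(n_r-1)\ge1$, and apply Eq.~(\ref{eq:tensor}) to an index with the smallest $n_r$. This gives a factor $(2\eta)^l$ if that $n_r$ equals 1. Otherwise it gives $(2\eta)^{l-1}$, and then $l\ge2$. The multinomial coefficients with a given $l$ sum to at most $k^{l+k}$. All these terms together thus have norm at most
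\begin{equation}
C\sqrt N\sum_{l\ge1}k^{l+k}(2\eta)^{l/2}\le C\sqrt{\eta N}.
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
\|D^kf(s)\|^2\le CN\qquad\text{for all $s$ and }2\le k\le K+1 .
\end{equation}

Given $x$, all units of an admissible tuple have $d_\mu\ne0$ with probability at least $p_0^K$. The tuple is then realized by distinct bits, since each continuous unit has $K$ of them. By Eq.~(\ref{eq:adm}),
\begin{equation}
\epsilon^{-2K}\sum_{k=3}^K\E\|D^kf\|^2\ge\tfrac18p_0^K\kappa N-C\eta N .
\end{equation}
We now fix $\eta$ small enough for all the requirements above and for this bound to be positive. For some $\kappa_2>0$,
\begin{equation}\label{eq:lower}
\sum_{k=3}^K\E\|D^kf\|^2\ge\kappa_2N .
\end{equation}

For $k=2$, the right side of Eq.~(\ref{eq:taylor}) is the off-diagonal part of the matrix
\begin{equation}
\sum_{n_1,n_2\ge1}\frac{1}{n_1!\,n_2!}\,(A^{(n_1)})^T\,\mathrm{diag}\big(\ell_i^{(n_1+n_2)}\big)\,A^{(n_2)} .
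\end{equation}
Removing the diagonal at most doubles the operator norm. Hence $\|D^2f(s)\|_{\op}\le C$, and row $a$ of $D^2f(s)$ has norm at most $C\omega_a$. Extend $f$ multilinearly, so that $f(\lambda)$ is the mean of $f$ under the product law $Q_\lambda$ with means $\lambda_a\in[-1,1]$. The Hessian at $\lambda$ is the mean of $D^2f$ under $Q_\lambda$. Therefore
\begin{equation}\label{eq:hess}
\|\nabla^2f(\lambda)\|_{\op}\le C,\qquad\sum_{a'}\big(\partial_a\partial_{a'}f(\lambda)\big)^2\le C\omega_a^2 .
\end{equation}

\subsection{From high-order derivatives to the gradient}

The gradient of $f$ may vanish at $\lambda=0$. As in the method of random restrictions \cite{LMN}, we evaluate it at a random point. Let $\sigma$ be a vector of independent uniform signs, and put $X_a=\partial_af(\sigma/2)$. Let $f_n^2$ be the sum of the squared Fourier-Walsh coefficients of $f$ of degree $n$. Parseval's identity gives
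\begin{equation}
\E_s\|D^kf\|^2=\sum_nn(n-1)\cdots(n-k+1)f_n^2,\qquad\Psi:=\sum_a\Var_\sigma X_a=\sum_{n\ge2}n\,4^{1-n}f_n^2 .
\end{equation}
Split the first sum at $n_0>K$, and bound its tail using Eq.~(\ref{eq:upper}) at order $k+1$. For $3\le k\le K$,
\begin{equation}
\E_s\|D^kf\|^2\le n_0^K4^{n_0}\,\Psi+\frac{CN}{n_0-K}.
\end{equation}
For large $n_0$, Eq.~(\ref{eq:lower}) then yields $\E\Psi\ge\kappa_3N$ with $\kappa_3>0$.

By Eq.~(\ref{eq:hess}), $\sum_{a'}(D_{a'}X_a)^2\le C\omega_a^2$ for all $\sigma$. Let $\tilde X_a=X_a-\E_\sigma X_a$. The Poincar\'e inequality on the cube, applied to $\tilde X_a$ and then to $\tilde X_a^2$, gives $\E_\sigma\tilde X_a^4\le C\omega_a^4$. By H\"older's inequality,
\begin{equation}
\Var_\sigma X_a\le\big(\E_\sigma|\tilde X_a|\big)^{2/3}\big(\E_\sigma\tilde X_a^4\big)^{1/3}\le C\big(\omega_a\E_\sigma|X_a|\big)^{2/3}\big(\omega_a^2\big)^{1/3}.
\end{equation}
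We sum over $a$, average over $(\bar x,d)$, and use H\"older's inequality again. This gives
\begin{equation}\label{eq:grad}
\E\sum_a\omega_a|X_a|\ge\kappa_4N
\end{equation}
with $\kappa_4>0$.

\subsection{Tilting the bits}

For $0<t\le1/(2B)$, let $\lambda_a=\sigma_a/2-t\,\omega_a\sign X_a$. Bounding relative entropy by the $\chi^2$ distance for each bit gives $\KL(Q_\lambda\|Q_{\sigma/2})\le\frac43t^2\sum_a\omega_a^2$. The Gibbs variational principle and Eq.~(\ref{eq:hess}) give
\begin{equation}
\log\E_{Q_{\sigma/2}}e^{-f}\ge-f(\lambda)-\KL(Q_\lambda\|Q_{\sigma/2})\ge-f(\sigma/2)+t\sum_a\omega_a|X_a|-Ct^2N .
\end{equation}
The average of $Q_{\sigma/2}$ over $\sigma$ is the uniform law. We average over $\sigma$ and $(\bar x,d)$, and use the concavity of the logarithm together with Eq.~(\ref{eq:grad}):
\begin{equation}
\log\E e^{-\ell}\ge-\E\ell+(t\kappa_4-Ct^2)N .
\end{equation}
Choose $t$ so that the last coefficient is positive, and let $\gamma_0$ be the smaller of $\gamma_1$ and half this coefficient. This proves Lemma~\ref{lem:gap}.

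\section{Machines that fit Ising data are anchored}
\label{app:ising}

We prove Theorem~\ref{thm:ising}, with $H=F^c$. Fix $\varepsilon>0$. We will find $\delta>0$ such that, for large $N$, having more than $\varepsilon N$ sites that are not $\delta$-anchored forces $\KL(\pi\|P)\ge cN$ for some $c>0$. The reason is that free spins and clones cannot respond to their lattice neighbors. We detect this with a pseudo-likelihood statistic, as used for Ising models in Ref.~\cite{Chatterjee}.

\emph{Blocks.} A block is a site $\{i\}$ with $|w_i|<2\delta$, or a pair $\{i,j\}$ with a sign $\sigma$ such that $|w_i-\sigma w_j|<2\delta$. Take a maximal family of disjoint blocks. An uncovered site that is not $\delta$-anchored has its vector within $\delta$ of $\pm w_j$ for some covered $j$. Two uncovered sites cannot share the same $j$, since they would form a new block. Hence the family has at least $\varepsilon N/4$ blocks. Greedy selection leaves at least $\varepsilon_1N$ blocks at mutual lattice distance at least 4, where $\varepsilon_1>0$ depends only on $\varepsilon$ and $d$. For each selected block $\beta$, choose a site $k_\beta\notin\beta$ adjacent to exactly one site of $\beta$. Such a site exists for $L\ge5$.

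For a single site put $X_\beta=v_i$ and $z_\beta=y_i(h)$. For a pair put $X_\beta=(v_i-\sigma v_j)/2$ and $z_\beta=y_i(h)-\sigma y_j(h)$. Define $Z_\beta$ in the same way as $z_\beta$, with each $y_i(h)$ replaced by the Ising field $b^0_i+\sum_{k\notin\beta}J_{ik}v_k$. Let $\mathcal G$ be generated by the spins outside the blocks and by the variables $X_\beta^2$. Under $P$, given $h$ and $\mathcal G$, the $X_\beta$ are independent with means $X_\beta^2\tanh z_\beta$. Under $\pi$, given $\mathcal G$, they are independent with means $X_\beta^2\tanh Z_\beta$.

\emph{The machine produces few block fields.} We have $z(h)=z^0+A'h_F+Ah_{F^c}$, where the rows of $A$ have norm less than $2\delta$. At most $4\delta N$ singular values of $A$ exceed $\sqrt\delta$. On the event $\mathcal E$, the vector $z(h)$ thus lies within $C\sqrt{\delta N}$ of a fixed affine space of dimension at most $4\delta N+|F|\le5\delta N$. It also satisfies $|z(h)|^2\le2BN$. Consequently there is a deterministic set $\mathcal Z$ with $|\mathcal Z|\le(C/\delta)^{5\delta N}$ such that each $h\in\mathcal E$ has some $\hat z(h)\in\mathcal Z$ with
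\begin{equation}\label{eq:znet}
\|z(h)-\hat z(h)\|_1\le C\sqrt\delta\,N .
\end{equation}
Here $C$ depends only on $B$.

\emph{The statistic.} For $\hat z\in\mathcal Z$ define
\begin{equation}
\varphi_\beta=X_\beta^2\,(\tanh Z_\beta-\tanh\hat z_\beta),\qquad\Sigma_{\hat z}(v)=\sum_\beta(X_\beta-\tanh\hat z_\beta)\,\varphi_\beta .
\end{equation}
The $\varphi_\beta$ are $\mathcal G$-measurable and bounded by 2. Under $\pi$, the conditional mean of $\Sigma_{\hat z}$ given $\mathcal G$ is $\sum_\beta\varphi_\beta^2$.

To bound this sum from below, condition instead on the spins outside the groups $\beta\cup\{k_\beta\}$. These groups are not adjacent to one another, so they become independent. Each $\varphi_\beta$ then depends only on its own group, and every configuration of a group has probability bounded below. The field $Z_\beta$ is bounded, and reversing $v_{k_\beta}$ changes it by at least $2\min|J_{ij}|$. Whatever $\hat z_\beta$, it follows that $|\varphi_\beta|$ exceeds a positive constant with probability bounded below. By Hoeffding's inequality there is $t>0$, independent of $\delta$ and $\hat z$, such that $\pi(\sum_\beta\varphi_\beta^2<4tN)\le e^{-tN}$. A second application of Hoeffding's inequality, given $\mathcal G$, yields
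\begin{equation}
\pi(\Sigma_{\hat z}<3tN)\le e^{-tN}+e^{-t^2N/8}.
\end{equation}
For small $\delta$, a union bound over $\mathcal Z$ shows that the event $\Omega=\{v:\min_{\hat z}\Sigma_{\hat z}(v)\ge3tN\}$ has $\pi(\Omega)\ge\frac12$ for large $N$.

Under $P$, given $h\in\mathcal E$ and $\mathcal G$, Eq.~(\ref{eq:znet}) bounds the conditional mean of $\Sigma_{\hat z(h)}$ by $2C\sqrt\delta\,N$. This is at most $tN$ for small $\delta$. Hence $P(\Omega)\le P(\mathcal E^c)+e^{-t^2N/2}$, and Eq.~(\ref{eq:KL}) gives $\KL(\pi\|P)\ge cN$. This proves Theorem~\ref{thm:ising}.

\end{document}
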